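# Predicting Densities from Quantile Regression Curves: A Golden-ratio Level for Square-root Loss and Sharp Rates for Wasserstein Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Density-on-scalar quantile regression fits a pointwise $\tau$-quantile curve to the log quantile density (LQD) of a random density on $[0,1]$, and predicts by inverting the transformation. We determine how good such predictions can be when the conditional quantile curves are known exactly. We first take the loss to be the squared Hellinger distance between quantile densities, with no restriction on the conditional law. Among all back-transformations of one curve, the smallest worst-case ratio to the Bayes risk is
$$\max\Big\{\frac1{1-\tau},\ \frac1{1-\sqrt{1-\tau}}\Big\},$$
and the usual inverse attains it. The minimax level is therefore $(\sqrt5-1)/2$, with ratio $2.618$, against $3.414$ for the median. Choosing the level in hindsight lowers the worst-case ratio of the usual inverse to exactly $2$, and $K$ optimally placed levels give $1+\Theta(K^{-2})$. Under squared Wasserstein loss, no fixed number of levels gives a finite ratio. For LQD paths in an $\alpha$-Hölder ball and Bayes risk at most $\sigma^2\le1$, the minimax excess risk has order $K^{-2}\sigma^{2\alpha/(\alpha+1)}$.

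**Keywords:** Density function; Fréchet mean; Lower bound; Quantile regression; Wasserstein metric.

## 1 Introduction

When images cannot be registered across subjects, each image may be summarized by the distribution of its pixel intensities, which is then regressed on covariates (Yang et al. 2020). Because densities do not form a linear space, they are often passed through the LQD transformation $\Psi$ of Petersen & Müller (2016). Han et al. (2020) modeled the conditional mean of the transformed curve. Zhou et al. (2022) modeled its pointwise conditional $\tau$-quantile by a single index, $g(\boldsymbol x^\top\boldsymbol\beta(s))$, and reported root-$n$ limit theory for both unknown functions.

Zhou et al. (2022) also use the fit for prediction, by applying $\Psi^{-1}$ to the estimated quantile curve. In their glioblastoma data the levels $0.7$ and $0.8$ predict better than the median. Following Chen et al. (2021), they caution that $\Psi$ distorts the geometry of densities. Their limit theory does not measure the cost of this distortion, which remains when $g$ and $\boldsymbol\beta$ are known. We ask how large that cost is, which level minimizes it, and whether another back-transformation could remove it.

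Two lines of earlier work are relevant. The first compares scalar quantiles with the mean (Hotelling & Solomons 1932, Dharmadhikari 1991), or approximates the mean by a few quantiles (Pearson & Tukey 1965). For unconstrained curves under $L^2$ loss, the scalar inequalities show that the pointwise $\tau$-quantile loses at most a factor $1/\min(\tau,1-\tau)$. This factor is smallest at the median.

The second line studies medians in facility location. Feldman & Wilf (2013) obtained the factor $2$ for squared distances on lines and trees. Gravin & Jia (2025) found the sharp dimension-free factor $(6\sqrt3-8)^{1/2}$ for the coordinate-wise median under unsquared Euclidean distance, and Hastings (2026) treats more general costs. None of these problems requires the output to be a density. To our knowledge, no sharp prediction guarantee is available for back-transformed quantile curves.

This paper supplies such guarantees, with matching lower bounds. In the square-root velocity geometry of quantile functions, we find the exact minimax factor at every level. The density constraint breaks the symmetry between $\tau$ and $1-\tau$ and moves the best level to $0.618$. We then determine the gains from tuning the level and from combining several levels. For the Wasserstein loss used by Zhou et al. (2022), we show that the factor is infinite and find the sharp excess risk over Hölder classes.

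## 2 Methods

### 2.1 Density-on-scalar quantile regression model

Let $f$ be a random density with support $[0,1]$ and quantile function $Q$. Its quantile density $q=Q'=\exp\Psi(f)$ is itself a probability density on $[0,1]$. All statements are conditional on a covariate value $\boldsymbol x$. A *population* $P$ is the conditional law of a jointly measurable process $q>0$ with $\int_0^1q=1$.

The $\tau$-quantile curve of $P$ is
$$w_\tau(s)=\inf\{y:\mathbb P(q(s)\le y)\ge\tau\},\qquad 0<\tau<1.$$
By Markov's inequality, its mass $\int w_\tau$ lies in $(0,1/(1-\tau)]$. The model of Zhou et al. (2022), without density estimation error, is
$$\Psi(f)(s)=g(\boldsymbol x^\top\boldsymbol\beta(s))+\eta(s),\qquad \mathbb P\{\eta(s)<0\mid\boldsymbol x\}=\tau. \tag{1}$$
When the quantile is unique, (1) gives $w_\tau(s)=\exp g(\boldsymbol x^\top\boldsymbol\beta(s))$.

Those authors also take $\eta$ to have mean zero. We do not impose this, because it cannot hold at two levels with different quantile curves, and we wish to compare levels. Our upper bounds do not need it, and our lower-bound populations need not satisfy it.

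### 2.2 Prediction procedure

Let $\mathcal D$ be the set of probability densities on $[0,1]$. A prediction is a quantile density $a\in\mathcal D$, with quantile function $Q_a(s)=\int_0^sa$. The usual inverse $\Psi^{-1}(\log w_\tau)$ corresponds to
$$\bar w_\tau=w_\tau\Big/\int_0^1w_\tau .$$
A general *back-transformation* is any map $\mathcal B$ from the curves $(w_{\tau_1},\dots,w_{\tau_K})$ to $\mathcal D$.

We also use two composite predictions. Choose $0=u_0<\dots<u_K=1$ so that all $K$ cells have equal mass under $\min(u,1-u)^{-3/4}du$. Put $\tau_j=(u_{j-1}+u_j)/2$ and $\pi_j=u_j-u_{j-1}$, and define
$$a_K^{R}\propto\Big(\sum_{j=1}^K\pi_j\sqrt{w_{\tau_j}}\Big)^2,\qquad a_K^{W}\propto\sum_{j=1}^K\pi_jw_{\tau_j}. \tag{2}$$

### 2.3 Risk criteria

Norms and inner products without subscripts are those of $L^2[0,1]$. The square-root velocity function of $Q$ is $\sqrt q$ (Srivastava & Klassen 2016). The *square-root risk* and its minimum over $\mathcal D$ are
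$$R_P(a)=\mathbb E\|\sqrt q-\sqrt a\|^2=2-2\langle\mu,\sqrt a\rangle,\qquad R_P^*=2-2r, \tag{3}$$
where $\mu=\mathbb E\sqrt q$ and $r=\|\mu\|$. This loss is the squared chordal Fisher–Rao distance between quantile functions.

Our results for $R_P$ use only that $q$ is a random probability density. Taking $q=f$, they also cover quantile regression of $\sqrt f$ or $\log f$ under ordinary squared Hellinger loss.

The *Wasserstein risk* and its minimum are
$$W_P(a)=\mathbb E\|Q-Q_a\|^2=W_P^*+\|Q_a-\mathbb EQ\|^2,\qquad W_P^*=\mathbb E\|Q-\mathbb EQ\|^2. \tag{4}$$
This is the integrated squared error in Table 4 of Zhou et al. (2022).

If $\log w_\tau$ is estimated with uniform error $\varepsilon$, both risks of $\bar w_\tau$ change by $O(\varepsilon)$. These risks are therefore the large-sample limits for every uniformly consistent fit.

## 3 Minimax properties

Proofs are given in the Supplementary Material. Suprema of risk ratios are over populations with $R_P^*>0$. Write $\rho_\tau(u)=u\{\tau-\mathbb I(u<0)\}$ and
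$$\kappa(\tau)=\max\Big\{\frac1{1-\tau},\ \frac1{1-\sqrt{1-\tau}}\Big\}.$$

**Theorem 1.** *Let $0<\tau<1$.*

*(i) Upper bound: every population satisfies $R_P(\bar w_\tau)\le\kappa(\tau)R_P^*$.*

*(ii) Lower bound at a prescribed curve: let $w$ be positive and continuous, with mass $M=\int w<1/(1-\tau)$ and $M\ne1$. For every $a\in\mathcal D$,*
$$\sup_{P:\,w_\tau=w}\frac{R_P(a)}{R_P^*}\ \ge\ \frac{1-\min(M,1/M)^{1/2}}{1-\{1-\rho_\tau(1-M)\}^{1/2}}. \tag{5}$$
*This remains true if the error $\eta=\log(q/w)$ must have paths at least as smooth as $w$, and each $\eta(s)$ must have density one near zero.*

*(iii) Exact minimax factor:*
$$\inf_{\mathcal B}\sup_P\frac{R_P(\mathcal B(w_\tau))}{R_P^*}=\kappa(\tau).$$
*The function $\kappa$ has the unique minimizer $\tau^*=(\sqrt5-1)/2$, and $\kappa(\tau^*)=(3+\sqrt5)/2$.*

Adding a constant to $g$ rescales $M$. At a given $\boldsymbol x$, the factor $\kappa(\tau)$ is thus approached within model (1) for any continuous $\boldsymbol\beta$ and any continuous link specified up to its intercept.

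The next two theorems quantify the gains from tuning the level and from using several levels. They concern general populations, with no single-index structure imposed across levels.

**Theorem 2.** *With the level chosen in hindsight,*
$$\sup_P\ \inf_{0<\tau<1}\frac{R_P(\bar w_\tau)}{R_P^*}=2.$$

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for every $K\ge1$,*
$$1+\frac c{K^2}\le\inf_{\tau_1,\dots,\tau_K}\inf_{\mathcal B}\sup_P\frac{R_P(\mathcal B(w_{\tau_1},\dots,w_{\tau_K}))}{R_P^*}\le1+\frac C{K^2}.$$
*The prediction $a_K^R$ achieves the upper bound.*

For $\alpha>0$, let $\|\cdot\|_{C^\alpha}$ be the Hölder norm involving $\lceil\alpha\rceil-1$ derivatives. Let $\mathcal P(\alpha,L,\sigma)$ consist of the populations with $\|\log q\|_{C^\alpha}\le L$ almost surely and $W_P^*\le\sigma^2$. Define
$$\mathcal E_K(\sigma)=\inf_{\tau_1,\dots,\tau_K}\inf_{\mathcal B}\sup_{P\in\mathcal P(\alpha,L,\sigma)}\big\{W_P(\mathcal B(w_{\tau_1},\dots,w_{\tau_K}))-W_P^*\big\}.$$

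**Theorem 4.** *Fix $\alpha,L>0$. There are $c,C>0$, depending only on $\alpha$ and $L$, such that the following hold for all $K\ge1$ and $0<\sigma\le1$.*

*(i) Minimax excess risk:*
$$cK^{-2}\sigma^{2\alpha/(\alpha+1)}\le\mathcal E_K(\sigma)\le CK^{-2}\sigma^{2\alpha/(\alpha+1)}.$$
*The prediction $a_K^W$ achieves the upper bound without knowledge of $\alpha$, $L$ or $\sigma$.*

*(ii) Failure of tuning: some $P\in\mathcal P(\alpha,L,\sigma)$ satisfies*
$$W_P(\bar w_\tau)-W_P^*\ge c\sigma^{2\alpha/(\alpha+1)}\quad\text{for all }\tau\in(0,1).$$

Letting $\sigma\to0$ shows that the worst-case Wasserstein ratio is infinite for each fixed $K$. For a worst-case excess risk of $O(\sigma^2)$, a number of levels of order $\sigma^{-1/(\alpha+1)}$ is necessary and sufficient.

## 4 Examples

Table 1 evaluates Theorem 1 at $\tau^*$ and at the levels used by Zhou et al. (2022).

**Table 1:** Exact minimax factors under square-root loss.

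| $\tau$ | 0.1 | 0.3 | 0.5 | $\tau^*$ | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|---|---|
| $\kappa(\tau)$ | 19.49 | 6.12 | 3.41 | 2.62 | 3.33 | 5 | 10 |

**Example 1 (The back-transformed mean has no finite factor).** Let $q\equiv1$ with probability $1-\varepsilon$. Otherwise let $q=e^{-1/\varepsilon^2}$ on $[0,1/2]$ and $q=2-e^{-1/\varepsilon^2}$ on $(1/2,1]$. Then $R_P^*\le2\varepsilon$. As $\varepsilon\to0$, the normalization of $\exp\mathbb E\log q$ tends to $2\,\mathbb I_{(1/2,1]}$, and its risk tends to $2-\sqrt2$. Theorem 1(i) is thus a guarantee that LQD mean regression lacks.

**Example 2 (Two tissue classes).** Let $U$ be uniform on $[0,1]$ and let $s_0\in\{1/4,3/4\}$. For small $\varepsilon$, put $S=s_0+\sqrt\varepsilon\,U$ and
$$q=\tfrac12+(2\varepsilon)^{-1}\mathbb I_{[S,S+\varepsilon]}.$$
This describes two separated intensity ranges with slightly random proportions. Since $\mathbb P\{q(s)\ne1/2\}\le\sqrt\varepsilon$, the quantile curves at any $K$ fixed levels all equal $1/2$ once $\varepsilon$ is small, for either $s_0$.

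Meanwhile $f$ converges in $L^1$, uniformly in $U$, to the uniform density on $[0,1]\setminus[s_0/2,(s_0+1)/2]$. The two limits differ, and both Hellinger Bayes risks tend to zero. So finitely many LQD quantile curves give no finite factor when Hellinger loss is measured between the densities $f$ themselves.

**Example 3 (An invisible covariate effect).** Assign the two populations used for Theorem 4(i) to the two values of a binary covariate. The groups have identical quantile curves at all $K$ levels. Each subject is within Wasserstein distance $\sigma$ of its group barycenter, and the barycenters are at least $c\sigma^{\alpha/(\alpha+1)}/K$ apart. If $K\sigma^{1/(\alpha+1)}$ is small, the groups are perfectly separated, yet none of the $K$ quantile regressions shows an effect.

## 5 Discussion

Pointwise quantiles commute with increasing maps, so quantile regression of $\log q$ is also quantile regression of $\sqrt q$. This is why the square-root geometry admits a finite factor even though $\Psi$ is not an isometry. The Wasserstein geometry involves integrating $q$, and quantiles do not commute with integration.

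The level $\tau^*$ is a worst-case optimum. The populations that establish it obey no common bound on the range or derivatives of $\log q$, and narrower classes may favor other levels. We do not claim that it explains the empirical ranking in Zhou et al. (2022), where the losses are different.

Replacing chordal by geodesic Fisher–Rao distance changes each risk ratio by a factor of at most $\pi^2/8$. We have not determined the exact geodesic factor or the leading constant in Theorem 3.

## SUPPLEMENTARY MATERIAL

Throughout, $U$ is uniform on $[0,1]$. Let $h$ be bounded and 1-periodic, $\ell$ a positive integer, and $T$ a 1-periodic trigonometric polynomial of degree less than $\ell$. Then
$$\int_0^1T(t)h(\ell t+u)\,dt=\int_0^1T\int_0^1h\qquad\text{for every }u, \tag{S1}$$
because $h(\ell\,\cdot+u)$ contains only frequencies divisible by $\ell$. This identity makes our random densities integrate exactly to one.

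### S.1 Proof of Theorem 1(i)

Put $m=\sqrt{w_\tau}$ and $k=\tau/(1-\tau)$. We have $\mathbb P\{\sqrt{q(s)}\le m(s)\}\ge\tau$ and $\mathbb P\{\sqrt{q(s)}\ge m(s)\}\ge1-\tau$. Cantelli's inequality therefore gives, for almost every $s$,
$$\operatorname{Var}\sqrt{q(s)}\ge k\{\mu(s)-m(s)\}_+^2+k^{-1}\{m(s)-\mu(s)\}_+^2.$$
Integrating, and writing $v=r^{-2}-1$, we obtain
$$vr^2\ge k\|(\mu-m)_+\|^2+k^{-1}\|(m-\mu)_+\|^2. \tag{S2}$$
If $v=0$, then $m=\mu$ and both risks vanish. Assume $v>0$.

Let $\gamma=\langle\mu,m\rangle/(r\|m\|)\in(0,1]$. By (3),
$$\frac{R_P(\bar w_\tau)}{R_P^*}-1=\frac{r(1-\gamma)}{1-r}=\frac{1-\gamma}{\sqrt{1+v}-1}. \tag{S3}$$
Set
$$D=\kappa(\tau)-1=\max\Big\{k,\frac1{\sqrt{1+k}-1}\Big\},\qquad y=D(\sqrt{1+v}-1).$$
We must show that $\gamma\ge1-y$, so we may assume $y<1$. Then $v<k$, and concavity of $t\mapsto\sqrt{1+t}-1$ gives
$$\frac vk\le\frac{\sqrt{1+v}-1}{\sqrt{1+k}-1}\le y. \tag{S4}$$

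*Case $k\le1$.* The squared distance from $\mu$ to the line spanned by $m$ is $r^2(1-\gamma^2)$. By (S2) and (S4),
$$1-\gamma\le1-\gamma^2\le\|m-\mu\|^2/r^2\le v/k\le y.$$

*Case $k>1$.* Write $m=(1-d)\mu+h$ with $h\perp\mu$, and note that $d<1$. Since $\mu\ge0$,
$$d=\langle\mu-m,\mu\rangle/r^2\le\|(\mu-m)_+\|/r.$$
Multiplying (S2) by $k$ now gives
$$kvr^2\ge\|m-\mu\|^2+(k^2-1)\|(\mu-m)_+\|^2\ge\|h\|^2+k^2d_+^2r^2.$$
Consequently,
$$\gamma^{-2}-1=\frac{\|h\|^2}{r^2(1-d)^2}\le\frac{kv-k^2d_+^2}{(1-d_+)^2}\le\frac{kv}{1-v/k}.$$
The last step uses the identity $kv(1-t)^2-(k-v)(v-kt^2)=(kt-v)^2$ at $t=d_+$.

Since $D\ge k>1$, we have $kv\le Dv=y(2+y/D)\le y(2+y)$. Together with (S4), this yields
$$\gamma^{-2}\le1+\frac{y(2+y)}{1-y}=\frac{1-y^3}{(1-y)^2}\le\frac1{(1-y)^2}.\qquad\blacksquare$$

### S.2 Proof of Theorem 1(ii) and (iii)

For small $M$, the construction resembles the sparse configurations of Gravin & Jia (2025). Here it must also have unit integral and a prescribed quantile curve, and it must defeat every prediction.

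*Step 1: ingredients.* If $M<1$, put $G_0(v)=\mathbb I(v>\tau)$ and fix $\delta\in(0,1)$. If $M>1$, put $G_0(v)=-\mathbb I(v<\tau)$ and fix $\delta\in(\delta_0,1)$, where $\delta_0=(1-1/M)/\tau<1$. For small $\varepsilon>0$, choose the following functions.

- $T$ is a Fejér mean of the periodic extension of $\mathbb I_{[0,\delta]}$, with order tending to infinity as $\varepsilon\to0$. Thus $0\le T\le1$, $\int_0^1T=\delta$, and $T\to\mathbb I_{[0,\delta]}$ almost everywhere on $[0,1]$.
- $H$ is smooth and nondecreasing on $[0,1]$ and constant near each endpoint. It satisfies $|H-1|\le\varepsilon$ and equals $e^{v-\tau}$ near $v=\tau$.
- $G$ is smooth and nondecreasing on $[0,1]$, constant near each endpoint, and zero near $\tau$. It satisfies $|G|\le1$ and $G\to G_0$ almost everywhere.

Define
$$\theta=\frac{1/M-\int H}{\delta\int G},\qquad \zeta(t,v)=H(v)+\theta T(t)G(v).$$
As $\varepsilon\to0$, $\theta$ tends to $\theta_0=(1/M-1)/\{\delta(1-\tau)\}$ when $M<1$, and to $\theta_0=\delta_0/\delta<1$ when $M>1$. For small $\varepsilon$, therefore, $\zeta$ is positive, nondecreasing in $v$, and equal to $e^{v-\tau}$ near $v=\tau$.

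*Step 2: the populations.* Let $V(u)=2\operatorname{dist}(u,\mathbb Z)$ and $t(s)=M^{-1}\int_0^sw$, and take an integer $\ell>\deg T$. For $z\in[0,1]$, let $P_z$ be the law of
$$q(s)=w(s)\,\zeta\big(t(s)+z,\ V(\ell t(s)+U)\big).$$
A change of variables and (S1) give $\int q=M(\int H+\theta\delta\int G)=1$.

For each $s$, the variable $V(\ell t(s)+U)$ is uniform on $[0,1]$. Hence $\mathbb P\{\eta(s)\le y\}=\tau+y$ for small $|y|$, and in particular $w_\tau=w$. The paths of $\eta$ are as smooth as $t(\cdot)$, because $H\circ V$ and $G\circ V$ are smooth.

*Step 3: averaging over $z$.* Put $S(t)=\int_0^1\sqrt{\zeta(t,v)}\,dv$, which is 1-periodic. Under $P_z$,
$$\mu_z(s)=\sqrt{w(s)}\,S(t(s)+z),\qquad\|\mu_z\|^2=M\int_0^1S^2.$$
For any $a\in\mathcal D$,
$$\int_0^1\langle\mu_z,\sqrt a\rangle\,dz=\langle\sqrt w,\sqrt a\rangle\int_0^1S\le\sqrt M\int_0^1S.$$
By (3), some $z$ therefore satisfies
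$$\frac{R_{P_z}(a)}{R_{P_z}^*}\ge\frac{1-\sqrt M\int S}{1-(M\int S^2)^{1/2}}. \tag{S5}$$

*Step 4: limits.* As $\varepsilon\to0$, $S$ converges boundedly almost everywhere, to a constant $S_0$ on $[0,\delta]$ and to $1$ on $(\delta,1]$.

If $M<1$, then $S_0=\tau+(1-\tau)\sqrt{1+\theta_0}$. Letting $\delta\to0$ gives $\delta S_0\to0$ and $\delta S_0^2\to(1-\tau)(1/M-1)$. Thus
$$\sqrt M\int S\to\sqrt M,\qquad M\int S^2\to1-\tau(1-M).$$

If $M>1$, then $S_0=1-\tau+\tau\sqrt{1-\theta_0}$, which tends to $1-\tau$ as $\delta\downarrow\delta_0$. Thus
$$\sqrt M\int S\to\sqrt M(1-\delta_0\tau)=M^{-1/2},$$
$$M\int S^2\to M\{1-\delta_0\tau(2-\tau)\}=1-(1-\tau)(M-1).$$
Substitution in (S5) proves (5).

The right side of (5) tends to $1/(1-\sqrt{1-\tau})$ as $M\downarrow0$, and to $1/(1-\tau)$ as $M\downarrow1$. Taking $a=\mathcal B(w)$ and using part (i) proves the minimax identity.

Of the two terms in $\kappa$, one strictly increases in $\tau$ and the other strictly decreases. With $u=\sqrt{1-\tau}$, they agree when $u^2=1-u$. This gives $\tau=u=(\sqrt5-1)/2$ and $\kappa=u^{-2}=(3+\sqrt5)/2$. $\blacksquare$

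### S.3 Proof of Theorem 2

The upper bound adapts the familiar fact that an independent draw has twice the squared-error risk of the mean; see Feldman & Wilf (2013).

Put $m_\tau=\sqrt{w_\tau}$. Integrating quantile functions over the level gives $\int_0^1m_\tau\,d\tau=\mu$ and $\int_0^1\|m_\tau\|^2d\tau=1$. Hence
$$\int_0^1\langle\mu,m_\tau\rangle\,d\tau=r^2\ge r^2\int_0^1\|m_\tau\|\,d\tau.$$
Some $\tau$ thus has $\langle\mu,m_\tau\rangle\ge r^2\|m_\tau\|$. At this level, $R_P(\bar w_\tau)\le2(1-r^2)\le2R_P^*$.

For the lower bound, take a large integer $J$ and disjoint intervals $I_1,\dots,I_J$ of length $J^{-2}$. Choose distinct $p_1,\dots,p_J$ within $1/J$ of $1/2$. Regard $I_j$ as a circle, and set $q=1/2$ on a uniformly rotated arc of relative length $p_j$. Set $q=(1-p_j/2)/(1-p_j)$ on the rest of $I_j$, and $q=1$ outside the intervals. Then $\int q=1$.

Let $\Delta=(\sqrt{3/2}-\sqrt{1/2})/2$. As $J\to\infty$, both values of $\sqrt q$ on each $I_j$ lie at distance $\Delta+o(1)$ from $\mu$. Therefore $1-r^2\sim\Delta^2/J$ and $R_P^*\sim\Delta^2/J$.

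For any $\tau$, the quantile is unique on all but at most one of the intervals, and there it equals one of the two values of $q$. Moreover, $\int w_\tau=1+O(1/J)$. Uniformly in $\tau$, it follows that
$$R_P(\bar w_\tau)=1-r^2+\|\sqrt{\bar w_\tau}-\mu\|^2\ge(2+o(1))\Delta^2/J.\qquad\blacksquare$$

### S.4 Upper bounds in Theorems 3 and 4

**Lemma 1.** *Let $X\ge0$ have distribution function $F$ and $0<\mathbb EX^2<\infty$. For the levels and weights in (2),*
$$\Big|\sum_j\pi_jF^{-1}(\tau_j)-\mathbb EX\Big|^2\le\frac{36^2}{K^2}\min\big\{\operatorname{Var}X,\ \mathbb EX\,(\mathbb EX^2)^{1/2}\big\}.$$

*Proof.* The number $N(u)=\sum_j\pi_j\mathbb I(\tau_j\le u)$ is a point of the grid $\{u_j\}$ nearest to $u$. Put $d=|N(u)-u|$ and $\bar u=\min(u,1-u)$, so that $d\le\bar u$. The interval $(u-d,u+d)$ lies in one cell, and $\min(t,1-t)\le2\bar u$ on it. Each cell has mass $8\cdot2^{-1/4}/K$. Hence $2d(2\bar u)^{-3/4}\le8\cdot2^{-1/4}/K$ for $0<u<1$, which gives $d\le6\bar u^{3/4}/K$.

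The law with mass $\pi_j$ at $F^{-1}(\tau_j)$ has distribution function $N\circ F$. The absolute error in the lemma is therefore at most $6I/K$, where
$$I=\int_0^\infty\min\{F(y),1-F(y)\}^{3/4}dy.$$
Chebyshev's inequality gives
$$I\le\int_{\mathbb R}\min(1,\operatorname{Var}X/t^2)^{3/4}dt=6(\operatorname{Var}X)^{1/2}.$$
We also have $1-F(y)\le\min(\mathbb EX/y,\mathbb EX^2/y^2)$. Splitting the integral at $\mathbb EX^2/\mathbb EX$ gives $I\le6(\mathbb EX)^{1/2}(\mathbb EX^2)^{1/4}$. $\blacksquare$

*Theorem 3.* Let $\tilde m=\sum_j\pi_j\sqrt{w_{\tau_j}}$. Apply Lemma 1 to $\sqrt{q(s)}$ and integrate. Since $\int\mu\sqrt{\mathbb Eq}\le r$,
$$\|\tilde m-\mu\|^2\le36^2K^{-2}\min(1-r^2,r)\le3\cdot36^2K^{-2}r(1-r).$$
Let $\gamma$ be the cosine of the angle between $\tilde m$ and $\mu$. As in S.1, $1-\gamma\le\|\tilde m-\mu\|^2/r^2$. The calculation in (S3) then gives $R_P(a_K^R)/R_P^*\le1+3\cdot36^2K^{-2}$.

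*Theorem 4.* Put $h=q-\mathbb Eq$ and $H=Q-\mathbb EQ$. Then $H'=h$, $\|H\|\le1$ and $\|h\|_{C^\alpha}\le C$. We use the standard interpolation inequality
$$\|h\|\le C\|H\|^{\alpha/(\alpha+1)}. \tag{S6}$$
To verify it, divide $[0,1]$ into $J$ equal intervals. On each, let $p$ be a Taylor polynomial of $H$ of degree $\lceil\alpha\rceil$. Then $|H-p|\le CJ^{-\alpha-1}$ and $|h-p'|\le CJ^{-\alpha}$. Equivalence of norms on polynomials and scaling give $\|p'\|\le CJ\|p\|$, with the derivative taken piecewise. Thus $\|h\|\le C(J\|H\|+J^{-\alpha})$. For $H\ne0$, the choice $J=\lceil\|H\|^{-1/(\alpha+1)}\rceil$ proves (S6).

By (S6) and Jensen's inequality, $\mathbb E\|h\|^2\le C\sigma^{2\alpha/(\alpha+1)}$. Apply Lemma 1 to $q(s)$, with $\tilde q=\sum_j\pi_jw_{\tau_j}$, to obtain
$$\|\tilde q-\mathbb Eq\|^2\le CK^{-2}\sigma^{2\alpha/(\alpha+1)}.$$
Finally, since $\int\mathbb Eq=1$,
$$\|Q_{a_K^W}-\mathbb EQ\|\le\|a_K^W-\mathbb Eq\|_1\le2\|\tilde q-\mathbb Eq\|_1\le2\|\tilde q-\mathbb Eq\|.$$
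The upper bound follows from (4). $\blacksquare$

### S.5 Lower bounds in Theorems 3 and 4

*Two populations with the same quantile curves.* Fix a smooth 1-periodic function $\psi$ with $|\psi|\le1$ and $\int_0^1\psi=0$. Require that it vanish on $[1/2,1]$ and equal $1$ on an interval $I\subset(0,1/2)$. Fix also a smooth 1-periodic $\chi$, supported in $I$ modulo one, with $0\le\chi\le1$ and $\bar\chi=\int_0^1\chi>0$. Neither function depends on $K$.

Let arbitrary levels $\tau_1,\dots,\tau_K$ be given. Let $\xi$ be uniform on $[-1,1]$ and independent of $U$. The distribution function of $\xi\psi(U/2)$ is strictly increasing on $[-1,1]$, so its $\tau_j$-quantiles $y_j$ are unique.

The points of $[-1,1]$ farther than $1/(2K)$ from every $y_j$ have total length at least one. Choose a Borel subset $B$ of these points with length exactly one. Let $\xi_1$ and $\xi_2$ be uniform on $B$ and on $[-1,1]\setminus B$ respectively, independently of $U$. For an integer $\ell\ge2$ and $0<A\le1/14$, define
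$$Y(s)=\xi_1\psi(\ell s+U)+\xi_2\psi(\ell s+U+1/2),$$
$$q_\pm(s)=1+A\Big\{Y(s)\pm\frac{\cos2\pi s}{4K}\chi(\ell s+U)\Big\}.$$
We have $|q_\pm-1|\le5A/4$, and $\int q_\pm=1$ by (S1). Call the two populations $P_\pm$.

For each $s$, $Y(s)$ has the law of $\xi\psi(U/2)$, because the equal mixture of the laws of $\xi_1$ and $\xi_2$ is uniform on $[-1,1]$. The perturbation of $Y(s)$ has size at most $1/(4K)$, and it is nonzero only when $Y(s)=\xi_1\in B$. It therefore leaves the distribution function unchanged within $1/(4K)$ of every $y_j$.

Both populations thus have the constant quantile curves $w_{\tau_j}=1+Ay_j$. Every back-transformation returns the same prediction $a$ for both. However,
$$\mathbb Eq_\pm(s)=1\pm\frac{A\bar\chi}{4K}\cos2\pi s. \tag{S7}$$

*Theorem 3.* For fixed $s$, the difference $q_+(s)-q_-(s)$ is a nonnegative multiple of $\cos2\pi s$. Also $\sqrt{q_+}+\sqrt{q_-}<3$. Hence
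$$|\mu_+(s)-\mu_-(s)|\ge\frac{A\bar\chi}{6K}|\cos2\pi s|.$$
The variables $q_-(s)$ and $q_+(s+1/2\bmod1)$ have the same law, so $\|\mu_+\|=\|\mu_-\|=r$. Put $\bar\mu=(\mu_++\mu_-)/2$. By (3), the average of the two excess risks is at least
$$2(r-\|\bar\mu\|)\ge r^2-\|\bar\mu\|^2=\tfrac14\|\mu_+-\mu_-\|^2\ge cA^2/K^2.$$
Since $0<R_{P_\pm}^*\le R_{P_\pm}(1)\le(5A/4)^2$, the lower bound follows.

*Theorem 4(i).* The $j$th derivative of $\log q_\pm$ is bounded by $C_jA\ell^j$, uniformly in $K$. Thus $\|\log q_\pm\|_{C^\alpha}\le CA\ell^\alpha$.

The function $(q_\pm-\mathbb Eq_\pm)/A$ has the form $h_1(s)+h_2(s)\cos2\pi s$, where $h_1$ and $h_2$ are bounded by one, have period $1/\ell$, and have integral zero. Integration by parts gives $\sup_s|Q_\pm(s)-\mathbb EQ_\pm(s)|\le CA/\ell$. Now choose
$$\ell=\lceil2\sigma^{-1/(\alpha+1)}\rceil,\qquad A=c_0\ell^{-\alpha}, \tag{S8}$$
with $c_0=c_0(\alpha,L)$ small. Then $\sup_s|Q_\pm(s)-\mathbb EQ_\pm(s)|\le\sigma$, both populations belong to $\mathcal P(\alpha,L,\sigma)$, and $A\ge c\sigma^{\alpha/(\alpha+1)}$.

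By (S7), $\|\mathbb EQ_+-\mathbb EQ_-\|\ge cA/K$. The common prediction $Q_a$ is at least half this distance from one of the two means. Equation (4) gives the lower bound.

*Theorem 4(ii).* Put $Z(s)=\cos2\pi(\ell s+U)$ and
$$q(s)=1+A\big[5Z(s)+Z(s)\cos2\pi s+\{2Z(s)^2-1\}\sin2\pi s\big].$$
Then $q\ge1/2$, $\mathbb Eq=1$, and $\int q=1$ by (S1). The same derivative and integration-by-parts bounds apply. With (S8), and a smaller $c_0$ if necessary, this population belongs to $\mathcal P(\alpha,L,\sigma)$.

The bracket is increasing in $Z\in[-1,1]$, since its derivative is at least $5-\sqrt{17}>0$. The $\tau$-quantile of $Z(s)$ is $z=-\cos\pi\tau$. Therefore
$$Q_{\bar w_\tau}(s)-s=\frac{A\{z\sin2\pi s+(2z^2-1)(1-\cos2\pi s)\}}{2\pi(1+5Az)}.$$
The functions $\sin2\pi s$ and $1-\cos2\pi s$ are orthogonal, and $z^2+(2z^2-1)^2\ge7/16$. Hence $\|Q_{\bar w_\tau}-\mathbb EQ\|^2\ge cA^2\ge c'\sigma^{2\alpha/(\alpha+1)}$ for every $\tau$. $\blacksquare$
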